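\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\PCA}{\mathrm{PCA}}
\newcommand{\SPCA}{\mathrm{SPCA}}
\newcommand{\SRCA}{\mathrm{SRCA}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Near-Optimal Spherical Dimension Reduction\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data with a periodic structure are often better summarized by a low-dimensional
sphere than by a subspace. Spherical Rotation Component Analysis (SRCA) fits such
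a sphere along the principal axes, and its optimal mean squared error is known to
be no larger than that of PCA or spherical PCA. We replace these two benchmarks
by the best sphere of any orientation, center and radius. For $n$ arbitrary
points in $\RR^d$ and any retained dimension, we give a deterministic algorithm
that comes within a factor $1+\eps$ of the best sphere in time
$2^{\poly(1/\eps)}\poly(n,d)$. The earlier approximation scheme for this loss
required fixed $d$. We show that exact fitting is NP-hard and that, under the
Exponential Time Hypothesis, an exponential dependence on a power of $1/\eps$ is
necessary. We also prove that the SRCA optimum is at most twice the global
optimum, that the constant two is sharp, and that $\Theta(1/\eps)$ additional
principal axes are necessary and sufficient to lower it to $1+\eps$.
\end{abstract}

\noindent{\it Keywords:} dimension reduction, sphere fitting, principal component
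analysis, approximation scheme.

\section{Introduction}

Dimension reduction (DR) replaces points $x_1,\dots,x_n\in\RR^d$ by nearby points
on a set of smaller dimension $d'$. When the set is a flat, that is, an affine
subspace, principal component analysis (PCA) minimizes the mean squared error
(MSE) exactly. Spheres are the simplest curved alternative. For them the MSE is
non-convex and has no known closed-form minimizer.

\subsection{Motivation: The Choice of Benchmark}

Motivated by cell cycle data, \citet{luo2022} proposed SRCA, which rotates the
data and then fits a sphere parallel to a coordinate subspace. Their Theorem~6
states that, with the PCA rotation,
\begin{equation}\label{eq:source}
\LL_{\SRCA}\le\min\{\LL_{\PCA},\LL_{\SPCA}\}.
\end{equation}
Here $\LL$ is the sum of squared distances and SPCA is the spherical PCA of
\citet{li2022}.

The right side can be far from the best possible loss. In the plane, take $K^3$
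copies of each of $\pm e_1,\pm e_2$ and one outlier $Ke_1$. The unit circle has
loss below $K^2$, and the best line has loss $2K^3$. The SPCA center is half the
slope in the regression of $\|x_i\|^2$ on $x_i$, which tends to $e_1/4$ as
$K\to\infty$. Hence $\LL_{\SPCA}\ge(1/8-o(1))K^3$.

Thus \eqref{eq:source} does not tell us how close SRCA is to the best sphere. It
also concerns an exact minimizer, and does not tell us whether a good sphere can
be found efficiently. We answer both questions without assumptions on the data.

\subsection{Related Literature}

Closed-form sphere fits replace the distance by an algebraic residual. Examples
are the fits of \citet{pratt1987} and \citet{taubin1991}, the extension to
lower-dimensional spheres by \citet{dorst2014}, and SPCA. These residuals
approximate a multiple of the distance only for points close to the sphere.

For the geometric loss, the closest result we know is due to
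\citet{harpeled2007}. He gives a randomized $(1+\eps)$-approximation in time
$O(n+\poly(\log n,1/\eps))$, where $d$ is fixed and the degree of the polynomial
depends on $d$. \citet{epstein2020} combine a coreset with exhaustive search for
the sum of unsquared distances. Table~\ref{tab} compares the guarantees for
squared distances.

Another line of work studies the cost of projecting onto principal axes. For
$k$-means, $k$ axes lose a factor of at most two \citep{drineas2004}, and
$\lceil k/\eps\rceil$ axes lose at most $1+\eps$ \citep{cohen2015}. The factor-two
argument projects the optimal centers. It does not apply directly to spheres,
whose projections need not be spheres. The general reduction of
\citet{feldman2020} does apply, and keeps $O(d'/\eps^2)$ axes. Exhaustive search
after this reduction is still exponential in $d'$. This matters in the gene
expression setting of \citet{luo2022}, where $d'$ is in the hundreds. Finally, the
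degenerate case $d'=0$ is $2$-means, which is NP-hard \citep{aloise2009}. We
consider $1\le d'\le d-1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Loss at most & Polynomial time for\\
\midrule
\citet{luo2022}, Theorem 6 & $\min\{\LL_{\PCA},\LL_{\SPCA}\}$ & not addressed\\
\citet{harpeled2007} & $(1+\eps)\LL^*$ & fixed $d$\\
Theorem \ref{thm:scheme} & $\min\{(1+\eps)\LL^*,\LL_{\PCA},\LL_{\SPCA}\}$
 & fixed $\eps$, all $d$ and $d'$\\
\bottomrule
\end{tabular}
\caption{Guarantees for arbitrary data. The loss of the best sphere is $\LL^*$.}
\label{tab}
\end{table}

\section{Methodology}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_*$ for the
nuclear norm, and $P_V$ for the orthogonal projector onto $V$. The data are
centered and form the columns of $X\in\RR^{d\times n}$. The eigenvalues of $XX^T$
are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j=0$ for $j>d$. A fixed
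orthonormal eigenbasis gives the principal axes.

\subsection{PCA, SPCA and SRCA Revisited}

A $d'$-sphere is a set $S(V,c,r)=\{c+v:v\in V,\ \|v\|=r\}$, where $V$ is a linear
subspace of dimension $d'+1$. Let
\[
\LL(S)=\sum_{i=1}^n\dist^2(x_i,S),\qquad \LL^*=\inf_{V,c,r}\LL(S(V,c,r)).
\]
A $d'$-flat is a limit of $d'$-spheres, and we allow it as an output with infinite
radius. The best flat has loss $\LL_{\PCA}=\sum_{j>d'}\lambda_j$.

With the PCA rotation and its default identity weight matrix, SRCA restricts $V$
to be spanned by some $d'+1$ principal axes. We write $\LL_{\SRCA}$ for the
resulting infimum. Let $\LL_m$ be the infimum over $d'$-spheres contained in the
span of the leading $d'+1+m$ axes. The SPCA sphere lies in the span of the leading
$d'+1$ axes, and every $d'$-sphere lies in a $(d'+1)$-flat. Therefore
\begin{equation}\label{eq:chain}
\sum_{j>d'+1}\lambda_j\le\LL^*\le\LL_{\SRCA}\le\LL_0
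\le\min\{\LL_{\PCA},\LL_{\SPCA}\}.
\end{equation}

Call a sphere \emph{anchored} if $c\in V$ and $\|c\|\le r$. The infimum $\LL^*$
may be taken over anchored spheres. Indeed, let $y_i\in S$ be nearest to $x_i$,
and let $\bar y$ be their mean. Translating $S$ by $-\bar y$ centers the residuals
$x_i-y_i$, so it does not increase the loss. It also puts the origin in the convex
hull of the sphere.

\subsection{Geometric Loss Function}

Let $u_1,\dots,u_q$ be an orthonormal basis of $V^\perp$. We use the algebraic
residual of \citet{pratt1987} and \citet{dorst2014},
\[
z_S(x)=\Big(\frac{\|x-c\|^2-r^2}{2r},\ u_1^T(x-c),\ \dots,\ u_q^T(x-c)\Big).
\]
Let $\delta$ and $\delta_+$ be the smallest and largest distances from $x$ to $S$.
Their squares are $\|x-c\|^2+r^2\mp2r\|P_V(x-c)\|$, so
$\delta\delta_+=2r\|z_S(x)\|$ and $\delta_+\ge r$. They are attained at antipodal
points, so $|\delta_+-2r|\le\delta$. It follows that
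\begin{equation}\label{eq:pratt}
\delta\le2\|z_S(x)\|,\qquad \big|\,\|z_S(x)\|-\delta\,\big|\le\frac{\delta^2}{2r}.
\end{equation}
Writing $z_S(x)/r=(a_0,a_\perp)$, we have $\|x-c\|^2=r^2(1+2a_0)$ and
$\|P_V(x-c)\|^2=r^2(1+2a_0-\|a_\perp\|^2)$. This gives the exact formula
\begin{equation}\label{eq:exact}
\delta^2=\|z_S(x)\|^2\,\omega\Big(\frac{z_S(x)}r\Big),\qquad
\omega(a)=\frac4{\max\big\{1,\ 2+2a_0+2\sqrt{(1+2a_0-\|a_\perp\|^2)_+}\big\}}.
\end{equation}
The maximum and the positive part serve only to define $\omega$ for every $a$. We
have $\omega(0)=1$ and $0<\omega\le4$. The map $u\mapsto4/\max\{1,u\}$ is
$4$-Lipschitz and $|\sqrt{u_+}-\sqrt{v_+}|\le|u-v|^{1/2}$, so
\begin{equation}\label{eq:holder}
|\omega(a)-\omega(a')|\le16\,(2+\|a\|+\|a'\|)^{1/2}\|a-a'\|^{1/2}.
\end{equation}
Put $\varphi(a)=\|a\|^2\omega(a)$.

For anchored spheres with $r=1$ and a given $\|c\|$, the residual is affine in the
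matrix $U=(-c,u_1,\dots,u_q)$, and $U^TU$ is known. Fitting a sphere thus means
minimizing a sum of values of $\varphi$ over matrices with a given Gram matrix.
The following proposition solves this problem when $U$ has few columns.

\begin{proposition}\label{prop}
Let $\kappa\ge2$, $1\le p\le\kappa$, $\nu>0$ and $\xi\in(0,1)$. Let $x_i\in\RR^d$
and $b_i\in\RR^p$, $i\le n$, be any vectors of norm at most $\kappa$. For
$U\in\RR^{d\times p}$ put
\[
z_i(U)=b_i+U^Tx_i,\quad E(U)=\|U\|^2+\nu\sum_i\|z_i(U)\|^2,\quad
\Phi(U)=\nu\sum_i\varphi(z_i(U)).
\]
In time $2^{\poly(\kappa/\xi)}\poly(n,d)$ one can compute a list of matrices with
the following property. For every $U^*$ with $E(U^*)\le\kappa$, some $U$ in the
list satisfies
\[
\|U^TU-U^{*T}U^*\|\le\xi,\qquad E(U)\le E(U^*)+\xi,\qquad
\Phi(U)\le\Phi(U^*)+\xi.
\]
\end{proposition}

Our upper bounds on running time count operations on real numbers. As is customary
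for PCA, square roots and symmetric eigendecompositions are taken to be exact, the
latter at polynomial cost. Every $\poly$ has absolute degree and coefficients.

\subsection{The Method}\label{sec:method}

We keep the three stages of \citet{luo2022} and replace the optimization stage.
Let $\eps>0$ be small, and assume $X\ne0$.

\medskip\noindent\textbf{Rotate: keep a few extra axes.}
Let $m=\min\{d-d'-1,\lceil1/\eps\rceil\}$ and $p=m+1$. Project the data onto the
leading $d'+1+m$ principal axes and work in that space. For the projected data let
$s^2=\frac1n\sum_i\|x_i\|^2$.

\medskip\noindent\textbf{Optimize: list candidate spheres.}
\begin{enumerate}
\item Include the PCA flat and the SPCA sphere.
\item Lift each $x$ to $\tilde x=(x,(\|x\|^2-s^2)/(2s))$. Let $\tilde V$ be the
leading $(d'+1)$-dimensional principal subspace of the lifted data, and include
$\{x:\tilde x\in\tilde V\}$. This is a form of the fit of \citet{taubin1991}.
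\item Enumerate all multiples $r,\rho$ of $\eps^2s/\sqrt n$ with $r>0$ and
$0\le\rho\le r\le49n^{3/2}s/\eps^2$, and all $\tau=2^j\eps^2s^2\le4ns^2$ with
integer $j\ge0$. For each triple, change the unit of length so that $r=1$,
treating $\tau$ as a squared length. Apply Proposition~\ref{prop} to the points
with $\|x_i\|\le1/\eps$, taking
\[
b_i=\big(\tfrac12(\|x_i\|^2+\rho^2-1),0,\dots,0\big),\quad
\nu=1/\tau,\quad\kappa=2/\eps^2,\quad\xi=\eps^{C_0},
\]
where $C_0$ is a large absolute constant. Write each listed matrix as $U=(w,N)$,
with first column $w$. If $N$ has rank $m$, include
\[
S_U=S(V',c',r'),\quad V'=\ker N^T,\quad c'=-P_{V'}w,\quad
r'^2=1-\rho^2+\|c'\|^2,
\]
returned to the original unit of length.
\end{enumerate}

\noindent\textbf{Project: use the best candidate.}
Evaluate $\LL$ on every candidate. Return the best one, $\widehat S$, and map each
observation to a nearest point of $\widehat S$.

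\section{Theoretical Results}

We first measure the cost of the rotation, then state the main guarantee, and then
show that the form of its running time is necessary. All proofs are in
Appendix~\ref{app}.

\subsection{Cost of the PCA Rotation}

\begin{theorem}\label{thm:rotation}
For every dataset and every $0\le m\le d-d'-1$:
\begin{enumerate}
\item[(i)] $\LL_{\SRCA}\le\LL_0\le2\LL^*$.
\item[(ii)] $\LL_m\le\LL^*+2\lambda_{d'+2+m}\le\big(1+\frac2{m+1}\big)\LL^*$.
\end{enumerate}
In the other direction:
\begin{enumerate}
\item[(iii)] For every $d'\ge1$, $m\ge0$ and $\eta>0$, there is a dataset with
$\LL_{\SRCA}\ge(2-\frac1{d'+2}-\eta)\LL^*$, and there is a dataset with
$\LL_m\ge(1+\frac1{m+1}-\eta)\LL^*$. In both, $\LL^*>0$ and
$\lambda_1,\dots,\lambda_d$ are distinct.
\end{enumerate}
\end{theorem}

So two is the best universal constant for SRCA, even with its exhaustive search
over subsets of axes. The number of extra axes needed for a factor $1+\eps$ does
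not depend on $d'$.

\subsection{Loss Function Minimization}

The next theorem is our main result.

\begin{theorem}\label{thm:scheme}
There is an absolute constant $C$ such that the following holds for all
$x_1,\dots,x_n\in\RR^d$, all $1\le d'\le d-1$ and all $\eps\in(0,1)$. The method of
Section~\ref{sec:method}, run with parameter $\eps/C$, takes time
$2^{\poly(1/\eps)}\poly(n,d)$ and returns a $d'$-sphere $\widehat S$, possibly of
infinite radius, with
\[
\LL(\widehat S)\le\min\{(1+\eps)\LL^*,\ \LL_{\PCA},\ \LL_{\SPCA}\}.
\]
\end{theorem}

We need no eigenvalue gap, noise model, or bound on the center or radius. For
fixed $\eps$ the time is polynomial, with a degree independent of $\eps$ and $d'$.

\subsection{Computational Limits}

Here we use the Turing model, with rational input and output. The Exponential Time
Hypothesis (ETH) asserts that, for some $\alpha>0$, 3-SAT with $v$ variables cannot
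be solved in time $O(2^{\alpha v})$.

\begin{theorem}\label{thm:hard}
Consider the problem of finding $S$ with $\LL(S)\le(1+\eps)\LL^*$, when $d'=d-1$
and all coordinates of the data lie in $\{0,\pm\frac12,\pm1\}$. It is NP-hard for
$\eps=10^{-7}d^{-2}$. Hence it cannot be solved in time $\poly(n,d,1/\eps)$ unless
$\mathrm P=\mathrm{NP}$. Under ETH it cannot be solved in time
$2^{o(1/\sqrt\eps)}\poly(n,d)$.
\end{theorem}

When $d'=d-1$, only the center and radius are unknown. This is the subproblem that
\citet[Theorem~1]{luo2022} treat by gradient descent. Unless
$\mathrm P=\mathrm{NP}$, no method solves it to high accuracy in polynomial time
on all inputs.

\section{Synthetic Examples}\label{sec:examples}

We report no numerical experiments. The two constructions below give the lower
bounds in Theorems~\ref{thm:rotation} and~\ref{thm:hard}.

\subsection{Outliers at Many Scales}\label{sec:scales}

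Let $V\subset\RR^d$ have dimension $d'+1$, and let $q=d-d'-1\ge1$. Take orthonormal
bases $(v_j)$ of $V$ and $(u_j)$ of $V^\perp$, and a large integer $K$. The dataset
consists of the points $\pm v_j$ with weight $1/2$, and the points $\pm K^{3l}u_j$
with weight $1/(2K^{6l+1})$ for $l=1,\dots,K$. Rational weights are realized by
repeating points, which multiplies all losses by a common factor.

The weighted scatter matrix is the identity, so PCA has no information about $V$.
The many scales prevent a sphere from gaining much by bending toward the outliers.

\subsection{Centers That Encode Sign Vectors}\label{sec:signs}

Let $a_1,\dots,a_M\in\RR^d$ each have four entries $\pm\frac12$ and all others
zero. The dataset consists of the origin and the unit vectors $\pm e_j$ and
$\pm a_l$. Among centers of a given norm, the points $\pm e_j$ favor multiples of
sign vectors. The points $\pm a_l$ favor centers orthogonal to $a_l$.

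\section{Contribution}

We have strengthened the comparison \eqref{eq:source} to a comparison with all
spheres, attained by an algorithm that is polynomial in both dimensions. Under
ETH, the dependence on the accuracy is optimal up to the power of $1/\eps$ in the
exponent. The power in our upper bound is large, and the method is not proposed
for practical use in its present form. Theorem~\ref{thm:rotation} applies to any
solver: the fit may be restricted to a few more than $d'+1$ principal axes, at a
cost that can be read from the spectrum.

We leave open the best power of $1/\eps$, the exact constant in
Theorem~\ref{thm:rotation}(ii), and the case of ellipsoids of unknown shape.

\appendix
\section{Related Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:rotation}}

We use two classical facts. The Eckart--Young theorem says that truncating the
singular value decomposition gives a best Frobenius approximation of a given rank.
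The Procrustes formula says that, if $M$ has at least as many rows as columns, then
$\max_{O^TO=I}\tr(O^TM)=\|M\|_*$.

Write $X=X_1+X_2$, where $X_1$ is the projection onto the leading $d'+1+m$ axes.
The two matrices have orthogonal row spaces and orthogonal column spaces. The
operator norm of $X_2$ is $\sigma=\sqrt{\lambda_{d'+2+m}}$.

Fix an anchored sphere $S$ and let the columns of $Y$ be the nearest points. Write
$Y=OZ$, where the columns of $O$ are an orthonormal basis of $V$. Put
\[
\Lambda_0=\|X\|^2+\|Z\|^2-2\|XZ^T\|_*,\qquad
\Lambda_1=\|X\|^2+\|Z\|^2-2\|X_1Z^T\|_*.
\]
The columns of $O'Z$ lie on a $d'$-sphere whenever $O'^TO'=I$. Optimizing $O'$ in
$\RR^d$, and then in the span of the leading axes, gives
\[
\Lambda_0\le\LL(S),\qquad\LL_m\le\Lambda_1.
\]
If $\sigma=0$, then $\Lambda_0=\Lambda_1$ and the upper bounds follow. Assume
$\sigma>0$.

\paragraph{Part (i).}
Take $m=0$. Put $R=\|X_2\|^2\ge\sigma^2$ and $J=\LL_0-R\ge0$. We have
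$\Lambda_1\le\|X\|^2+\|Y\|^2-2\langle X_1,Y\rangle=R+\|X_1-Y\|^2$. Together with
$\LL_0\le\LL_{\PCA}$ this gives
\[
J\le\|X_1-Y\|^2,\qquad J\le\lambda_{d'+1}.
\]
Let $t=\sigma/\sqrt{\lambda_{d'+1}}\le1$. Then $X_1$ is a best approximation of rank
at most $d'+1$ to $X_1+X_2/t$. Thus $\|X_1+X_2/t-Y\|^2\ge\|X_2/t\|^2$, which says
$2\langle X_2,Y\rangle\le t\|X_1-Y\|^2$. Consequently
\[
\LL(S)=R+\|X_1-Y\|^2-2\langle X_2,Y\rangle\ge R+(1-t)J
\ge R+J-\sqrt{RJ}\ge\frac{R+J}2=\frac{\LL_0}2.
\]
Take the infimum over $S$.

\paragraph{Part (ii).}
We show $\LL_m\le\Lambda_0+2\sigma^2$. Put $f=\LL_{\PCA}$. Since $\LL_m\le f$, we may
assume
\begin{equation}\label{eq:gap}
f>\Lambda_0+2\sigma^2.
\end{equation}
Let $M=XZ^T$ and $M_j=X_jZ^T$, so that $M^TM=M_1^TM_1+M_2^TM_2$. Let $a$ be the
smallest singular value of $M_1$, with unit right singular vector $w$. For every
$Z'$ of the same size as $Z$ and of rank at most $d'$, the two classical facts give
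\begin{equation}\label{eq:lowrank}
f\le\|X\|^2+\|Z'\|^2-2\|XZ'^T\|_*.
\end{equation}

First take $Z'=(I-ww^T)Z$. This gives $f\le\Lambda_0-\|Z^Tw\|^2+2\|Mw\|$. Also
\[
2\|Mw\|\le\sigma^2+\|Mw\|^2/\sigma^2\le\sigma^2+a^2/\sigma^2+\|Z^Tw\|^2.
\]
By \eqref{eq:gap}, it follows that $a>\sigma^2$.

Next let $\Pi$ project onto the row space of $X_2$, and let $\beta=\|Z\Pi\|^2$. Take
$Z'=(I-ww^T)Z(I-\Pi)$. Then $\|Z'\|^2\le\|Z\|^2-\beta$ and $XZ'^T=M_1(I-ww^T)$, so
\eqref{eq:lowrank} gives $\beta\le2a+\Lambda_1-f$. By concavity of
$A\mapsto\tr A^{1/2}$,
\[
\Lambda_1-\Lambda_0\le\tr\big[(M_1^TM_1)^{-1/2}M_2^TM_2\big]
\le\frac{\sigma^2\beta}a\le2\sigma^2+\frac{\sigma^2}a(\Lambda_1-f).
\]
If $\Lambda_1>f$, the right side is at most $2\sigma^2+\Lambda_1-f$, which
contradicts \eqref{eq:gap}. Hence $\Lambda_1\le f$, and so
$\LL_m\le\Lambda_1\le\Lambda_0+2\sigma^2$. Taking the infimum over $S$ proves the
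first inequality. The second holds because \eqref{eq:chain} gives
$(m+1)\lambda_{d'+2+m}\le\LL^*$.

\paragraph{Part (iii).}
If $S=S(V',c,r)$ with $c\in V'$, and $Q=I-P_{V'}$, then for $x\ne0$
\begin{equation}\label{eq:pair}
\frac{\dist^2(x,S)+\dist^2(-x,S)}2\ge\|Qx\|^2+\frac{(c^Tx)^2}{\|c\|^2+\|x\|^2}.
\end{equation}
To see this, put $h_\pm=\|P_{V'}x\pm c\|$. The mean of $(h_\pm-r)^2$ is at least
$(h_+-h_-)^2/4$. Now use $h_+^2-h_-^2=4c^Tx$ and
$(h_++h_-)^2\le4(\|c\|^2+\|x\|^2)$.

Consider the dataset of Section~\ref{sec:scales} as $K\to\infty$. The unit sphere of
$V$ has loss $q+o(1)$, so $\LL^*=q+o(1)$ by \eqref{eq:chain}. We claim that,
uniformly over spheres $S=S(V',c,r)$,
\begin{equation}\label{eq:claim}
\LL(S)\ge q+\min\{1,\tr(P_VQ)\}-o(1).
\end{equation}
The data are centered, so we may assume $c\in V'$. Put $\rho=\|c\|$. We may also take
the optimal $r$, which is the weighted mean of $\|P_{V'}x-c\|$ and is at most
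$\rho+2$ for large $K$. Then $\dist(x,S)\ge\|x\|-2\rho-2$.

If $\rho\le K$, the outliers contribute at least $q-o(1)$, and the points $\pm v_j$
contribute at least $\tr(P_VQ)$. If $\rho>K$, let $Q'=Q+cc^T/\rho^2$, a projector of
rank $q+1$. The left side of \eqref{eq:pair} is at least $(1-o(1))\|Q'x\|^2$ whenever
$\|x\|\le\rho/K$ or $\|x\|\ge K\rho$. This covers all the data except at most one
level $l$, whose scatter matrix is at most $I/K$. So $\LL(S)\ge q+1-o(1)$, and
\eqref{eq:claim} is proved.

For the first example take $d=d'+2$ and $V=(1,\dots,1)^\perp$. Then $q=1$, and every
coordinate hyperplane $V'$ has $\tr(P_VQ)=1-1/(d'+2)$. For the second take $d=d'+2+m$
and any $V$ containing $e_d$. Then $q=m+1$, and every $V'\subset e_d^\perp$ has
$\tr(P_VQ)\ge1$.

Finally fix a large $K$ and multiply the $j$th coordinate by $1+(d-j)\zeta$, with
$\zeta>0$. The eigenvalues become distinct and the principal axes become
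$e_1,\dots,e_d$, in this order. The change in $\sqrt{\LL(S)}$ tends to zero with
$\zeta$, uniformly in $S$. Both bounds follow from \eqref{eq:claim}. \qed

\subsection{Proof of Proposition \ref{prop}}

We split $U^*$ into a part $B$ known to the algorithm and an unknown remainder $D$.
If a few linear functionals of $D$ are small, the objective is nearly additive over
the two parts, in the spirit of \citet{brezis1983}. Otherwise a piece of $D$ can be
moved into $B$, by an energy decrement as in \citet{frieze1999}. Additivity lets us
keep only one $B$ for each rounded value of the objective and constraints, a
trimming idea that goes back to \citet{ibarra1975}. This last step keeps the degree
of the running time independent of the accuracy.

Write $A\lesssim A'$ if $A\le\kappa^CA'$ for an absolute constant $C$. Let
$\theta\in(0,1)$ be chosen at the end, and let $\gamma=\theta^6$. Define
\[
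T(U)=(U^TU,\ E(U),\ \Phi(U))\in\RR^{p^2+2}.
\]
Let $E_0,\Phi_0,T_0$ be the same maps with all $b_i=0$. With $H=\nu\sum_ix_ix_i^T$ we
have $E_0(D)=\|D\|^2+\tr(D^THD)$. Thus $\sqrt{E_0}$ is a Hilbert norm, and
$\sqrt E$ is $1$-Lipschitz for this norm. Call $B$ \emph{admissible} if
$E(B)\le9\kappa$.

\paragraph{Step 1: near-additivity.}
Let $B$ be admissible and $E_0(D)\le\kappa$. Put $a_i=z_i(B)$ and $h_i=D^Tx_i$. The
quantities $\|a_i\|$, $\|h_i\|$, $\nu\sum\|a_i\|^2$ and $\nu\sum\|h_i\|^2$ are all
$\lesssim1$.

Let $\psi(a)=\varphi(a)-\|a\|^2$. For $\|h\|\le\|a\|\lesssim1$, we have
\[
\psi(a+h)-\psi(a)=\|a+h\|^2(\omega(a+h)-\omega(a))
+(\|a+h\|^2-\|a\|^2)(\omega(a)-1).
\]
By \eqref{eq:holder}, both terms are $\lesssim\|a\|^2\|h\|^{1/2}$ in absolute value,
and $|\psi(h)|\lesssim\|h\|^{5/2}$. Therefore
\[
|\psi(a+h)-\psi(a)-\psi(h)|\lesssim(\|a\|^2+\|h\|^2)^{3/4}(\|a\|^2\|h\|^2)^{1/4}.
\]
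This bound is symmetric, so it holds for all $\|a\|,\|h\|\lesssim1$. Summing with
H\"older's inequality and expanding the quadratic terms, we obtain
\begin{align}
\|T(B+D)-T(B)-T_0(D)\|&\lesssim\|B^TD\|+\Big|\nu\sum_ia_i^Th_i\Big|
+\Big(\nu\sum_i\|a_i\|^2\|h_i\|^2\Big)^{1/4},\label{eq:add}\\
|\Phi_0(D)-\tr(D^THD)|&\lesssim\Big(\nu\sum_i\|h_i\|^4\Big)^{1/4}.\label{eq:flat}
\end{align}

\paragraph{Step 2: tests and moves.}
A \emph{test} is a linear functional $\ell$ with $|\ell(D)|\le\sqrt{E_0(D)}$ for all
$D$. For admissible $B$, let $M_B=\nu\sum_i\|a_i\|^2x_ix_i^T$, so that
$\tr M_B\lesssim1$. Let $\mathcal N(B)$ consist of the following tests:
\begin{itemize}
\item the entries of $B^TD/(3\sqrt\kappa)$;
\item the functional $\nu\sum_ia_i^TD^Tx_i/(3\sqrt\kappa)$;
\item the entries of $D^Ty$, for the $\min\{d,\lceil\gamma^{-2}\rceil\}$ leading
orthonormal eigenvectors $y$ of $M_B$.
\end{itemize}
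Say that $D$ \emph{passes} a set of tests if each has absolute value at most $\gamma$
at $D$. The remaining eigenvalues of $M_B$ are at most $\gamma^2\tr M_B$. So if $D$
passes $\mathcal N(B)$ and $E_0(D)\le\kappa$, then
\[
\nu\sum_i\|a_i\|^2\|h_i\|^2=\tr(D^TM_BD)\le(p+\kappa)\gamma^2\tr M_B,
\]
and \eqref{eq:add} gives
\begin{equation}\label{eq:pass}
\|T(B+D)-T(B)-T_0(D)\|\lesssim\sqrt\gamma.
\end{equation}

Let $v_\ell$ represent the test $\ell$ in the inner product of $E_0$, so that
$E_0(v_\ell)\le1$. It is computed by solving a linear system with matrix $I+H$. An
\emph{$\alpha$-move} along $\ell$ replaces $B$ by $B\pm\alpha v_\ell$. If
$|\ell(D)|>\alpha$, then for one choice of sign
\begin{equation}\label{eq:move}
E_0(D\mp\alpha v_\ell)\le E_0(D)-\alpha^2.
\end{equation}

Let $J=\lceil1/\theta\rceil$. Take orthonormal eigenvectors of $H$ for its
$\min\{d,p(J+2)\}$ smallest eigenvalues. Let $F$ be their span and $\mu$ the largest
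of these eigenvalues. The \emph{seed tests} are the entries of $D^Ty$, where $y$ is
one of these eigenvectors or one of the vectors $x_i/\kappa$.

\paragraph{Step 3: the search.}
Let $B_0$ minimize the quadratic function $E$. If $E(B_0)>\kappa$, return the empty
list. Otherwise start with $\mathcal B=\{B_0\}$, and write
$\mathcal N(\mathcal B)=\bigcup_{B\in\mathcal B}\mathcal N(B)$.

A \emph{successor} is obtained from a member of $\mathcal B$ by at most one
$\theta$-move along a seed test, followed by at most $\kappa/\gamma^2$ moves of size
$\gamma$. Each $\gamma$-move is along a test in
$\mathcal N(\mathcal B)\cup\mathcal N(B)$, where $B$ is the current matrix. All
matrices along the way must be admissible.

Partition $\RR^{p^2+2}$ into cubes of side $\gamma$. As long as some successor $B'$
has $T(B')$ in a cube that contains no point of $T(\mathcal B)$, add one such $B'$ to
$\mathcal B$.

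The coordinates of $T$ are at most $36\kappa$ in absolute value on admissible
matrices. So the search stops with
$|\mathcal B|\le(O(\kappa/\gamma))^{p^2+2}=2^{\poly(\kappa/\theta)}$. There are at most
$p(n+d)$ seed tests, and a successor uses at most one. Each $\gamma$-move has
$2^{\poly(\kappa/\theta)}$ options. Enumerating all successors in all rounds
therefore takes time $2^{\poly(\kappa/\theta)}\poly(n,d)$. From now on $\mathcal B$
denotes the final set.

\paragraph{Step 4: what the search finds.}
Fix $U^*$ with $E(U^*)\le\kappa$. We claim that, if $\theta\le\kappa^{-C}$ for a large
$C$, there are $B\in\mathcal B$ and $D$ with $E_0(D)\le\kappa$ such that every seed
test has absolute value at most $\theta$ at $D$, and
\begin{equation}\label{eq:found}
\|T(B)+T_0(D)-T(U^*)\|\lesssim\theta.
\end{equation}

Start from $(B,D)=(B_0,U^*-B_0)$. Since $B_0$ minimizes $E$, we have
$E_0(D)=E(U^*)-E(B_0)\le\kappa$. We update the pair in phases. Each phase begins with
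$B\in\mathcal B$, $E_0(D)\le\kappa$ and $E(B+D)\le4\kappa$, and has three parts.
\begin{enumerate}
\item[(a)] If a seed test exceeds $\theta$ in absolute value at $D$, make one
$\theta$-move as in \eqref{eq:move}, keeping $B+D$ fixed.
\item[(b)] While $D$ does not pass $\mathcal N(\mathcal B)\cup\mathcal N(B)$, make a
$\gamma$-move as in \eqref{eq:move}, again keeping $B+D$ fixed. Call the result
$(B',D')$.
\item[(c)] Choose $B''\in\mathcal B$ with $T(B'')$ in the same cube as $T(B')$, and
continue with $(B'',D')$.
\end{enumerate}
By \eqref{eq:move}, part (b) takes at most $\kappa/\gamma^2$ moves. Throughout (a) and
(b) we have $\sqrt{E(B)}\le\sqrt{E(B+D)}+\sqrt{E_0(D)}\le3\sqrt\kappa$. Hence $B'$ is a
successor, and $B''$ exists because the search has stopped.

The matrix $D'$ passes both $\mathcal N(B')$ and $\mathcal N(B'')$. Applying
\eqref{eq:pass} twice shows that a phase changes $T(B+D)$ by $\lesssim\sqrt\gamma$.

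Run one phase, and then run further phases as long as a seed test exceeds $\theta$.
Each further phase lowers $E_0(D)$ by at least $\theta^2$, so there are at most
$1+\kappa/\theta^2$ phases. The accumulated change in $T(B+D)$ is
$\lesssim\sqrt\gamma/\theta^2=\theta$. For $\theta\le\kappa^{-C}$ it is at most one,
which maintains $E(B+D)\le4\kappa$ by induction. At the end $D$ passes
$\mathcal N(B)$, and \eqref{eq:pass} gives \eqref{eq:found}.

\paragraph{Step 5: replacing the remainder.}
For each $B\in\mathcal B$ we construct a matrix $O_B\in\RR^{d\times p}$. If
$F=\RR^d$, let $O_B=0$. Otherwise $\dim F=p(J+2)$. Choose $pJ$ orthonormal vectors in
$F$ that are orthogonal to the $2p$ columns of $B$ and $\sum_ix_iz_i(B)^T$. Split them
into $p$ groups of size $J$.

For a group $f_1,\dots,f_J$ with projector $P$, let $o=J^{-1/2}\sum_j\pm f_j$ with
independent uniform signs. Then
\[
\mathbb E\,\nu\sum_i(o^Tx_i)^4\le\frac3{J^2}\,\nu\sum_i\|Px_i\|^4
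\le\frac{3\kappa^2}{J^2}\tr(PH)\le\frac{3\kappa^2\mu}J.
\]
Try all $2^J$ sign patterns and keep the best. The $p$ vectors so obtained are the
orthonormal columns of $O_B$. The output list is
\[
\{B+O_BG:\ B\in\mathcal B,\ G\in(\theta\mathbb Z)^{p\times p},\ \|G\|^2\le\kappa\}.
\]
It is computed in time $2^{\poly(\kappa/\theta)}\poly(n,d)$.

Take $(B,D)$ from Step 4. The seed tests give $\|D^Tx_i\|\lesssim\theta$ for all $i$,
and $\|P_FD\|^2\le p^2(J+2)\theta^2\lesssim\theta$. In particular
$\nu\sum_i\|D^Tx_i\|^4\lesssim\theta^2$.

Let $D_\perp=D-P_FD$. Obtain $G$ from $(D_\perp^TD_\perp)^{1/2}$ by rounding each entry
toward zero to a multiple of $\theta$, and put $Y=O_BG$. If $F=\RR^d$, then $D_\perp$,
$G$ and $Y$ all vanish. In either case $\|Y\|=\|G\|\le\|D_\perp\|$ and
$\|Y^TY-D^TD\|\lesssim\theta$. Since $F$ carries the smallest eigenvalues of $H$,
\begin{equation}\label{eq:energy}
\tr(Y^THY)\le\mu\|G\|^2\le\tr(D_\perp^THD_\perp)\le\tr(D^THD)\le\kappa.
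\end{equation}
Hence $E_0(Y)\le E_0(D)$. By the choice of signs,
\[
\nu\sum_i\|Y^Tx_i\|^4\le3p^2\kappa^2\mu\|G\|^4/J\lesssim\theta.
\]
Applying \eqref{eq:flat} to $Y$ and to $D$, and using \eqref{eq:energy}, we get
$\Phi_0(Y)-\Phi_0(D)\lesssim\theta^{1/4}$.

Now apply \eqref{eq:add} to the pair $(B,Y)$. Its first two terms vanish by the
construction of $O_B$. The third is $\lesssim\theta^{1/8}$ by the Cauchy--Schwarz
inequality. Together with \eqref{eq:found}, this shows that $U=B+Y$ satisfies all
three required inequalities with error $\lesssim\theta^{1/8}$. Taking
$\theta=(\xi\kappa^{-C})^8$ for a large absolute $C$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:scheme}}

It suffices to prove a factor $1+O(\eps)$ for the method run with a small parameter
$\eps$. All $O(\cdot)$ constants are absolute. There are $\poly(n/\eps)$ triples
$(r,\rho,\tau)$, so the running time follows from Proposition~\ref{prop}. The
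comparison with PCA and SPCA holds because both are candidates.

For sets in the retained subspace, the original loss and the projected loss differ by
a nonnegative constant. By Theorem~\ref{thm:rotation}(ii), it is therefore enough to
prove the bound for the projected data. So assume $d=d'+1+m$. If
$\LL_{\PCA}\le(1+\eps)\LL^*$ we are done. Two cases remain.

\paragraph{Case 1: $\LL^*<\eps^2s^2$.}
We show that the lifted fit succeeds. Let $\tilde V\subset\RR^{d+1}$ be any subspace of
dimension $d'+1$, and let $S'=\{x:\tilde x\in\tilde V\}$. If
$\tilde V^\perp\subset\RR^d\times\{0\}$, then $S'$ is a $d'$-flat and
$\dist(\tilde x,\tilde V)=\dist(x,S')$. Otherwise $\tilde V^\perp$ has an orthonormal
basis
\[
(-c,s)/r_1,\ (u_1,0),\ \dots,\ (u_m,0),\qquad r_1^2=s^2+\|c\|^2.
\]
Then $S'=S(V,c,r_1)$ with $V=\{u_1,\dots,u_m\}^\perp$, and
$\dist(\tilde x,\tilde V)=\|z_{S'}(x)\|$. Every sphere with $c\in V$ and squared radius
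$s^2+\|c\|^2$ arises in this way.

Take any anchored $S=S(V,c,r)$ with loss $\Lambda<\eps^2s^2$. All distances
$\dist(x_i,S)$ are at most $\eps s$. The number $r_1^2=s^2+\|c\|^2$ is the mean of
$\|x_i-c\|^2$. Hence $|r-r_1|\le\eps s\le\eps r_1$, and $r\ge(1-\eps)s$. By
\eqref{eq:pratt}, $\sum_i\|z_S(x_i)\|^2\le(1+O(\eps))\Lambda$. Replacing $r$ by $r_1$
does not increase $\sum_i(\|x_i-c\|^2-r^2)^2$, and it changes the denominator $2r$ by a
factor $1+O(\eps)$. So the same bound holds for $S(V,c,r_1)$.

It follows that the leading principal subspace $\tilde V$ satisfies
$\sum_i\dist^2(\tilde x_i,\tilde V)\le(1+O(\eps))\Lambda$. If the lifted fit is a flat,
this sum is its loss. Otherwise its radius is at least $s$. The first inequality in
\eqref{eq:pratt} shows that all its distances are $O(\eps s)$, and the second then
shows that its loss is at most $(1+O(\eps))\Lambda$. Let $\Lambda$ decrease to $\LL^*$.

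\paragraph{Case 2: $\LL^*\ge\eps^2s^2$ and $\LL_{\PCA}>(1+\eps)\LL^*$.}
We first find a good triple. Take an anchored sphere $S$ of radius $r$ with
$\LL(S)\le(1+\eps/2)\LL^*$. Since $\LL(S)\le\LL_{\PCA}\le ns^2$, the nearest points
satisfy $\|y_i\|\le2\sqrt n\,s$. The distance from $y_i$ to the tangent $d'$-flat at
$y_1$ is $\|y_i-y_1\|^2/(2r)\le8ns^2/r$. Hence
\[
\frac{\eps^2s}6\le\frac\eps6\sqrt{\LL^*}\le\sqrt{\LL_{\PCA}}-\sqrt{\LL(S)}
\le\frac{8n^{3/2}s^2}r,
\]
and $r\le48n^{3/2}s/\eps^2$.

Round $r$ up and $\|c\|$ down to multiples of $\eps^2s/\sqrt n$, keeping $V$ and the
direction of $c$. The new sphere $S^*$ is anchored, and the square root of the loss has
grown by at most $2\eps^2s\le2\eps\sqrt{\LL^*}$. So its loss $\Lambda$ is at most
$(1+O(\eps))\LL^*$. One enumerated triple consists of its radius, the norm $\rho$ of its
center, and some $\tau\in[\Lambda,2\Lambda]$. We work with this triple, in units with
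$r=1$.

Call $x_i$ \emph{near} if $\|x_i\|\le1/\eps$. Let $U^*=(-c,u_1,\dots,u_m)$ consist of
the negated center of $S^*$ and an orthonormal basis of $V^\perp$. Then
\[
U^{*T}U^*=\diag(\rho^2,1,\dots,1),\qquad z_i(U^*)=z_{S^*}(x_i).
\]
By \eqref{eq:exact}, $\tau\Phi(U^*)$ is the loss of $S^*$ on the near points. For these
points $\delta_+\le\|x_i\|+2\le2/\eps$, so $\|z_i(U^*)\|\le\dist(x_i,S^*)/\eps$. Thus
$E(U^*)\le p+\eps^{-2}\le\kappa$. Also $\|x_i\|,\|b_i\|\le\kappa$. Let $U=(w,N)$ be the
matrix that Proposition~\ref{prop} provides for $U^*$.

The columns of $\tilde N=N(N^TN)^{-1/2}$ are an orthonormal basis of $V'^\perp$. The
bound on $U^TU$ gives $\|\tilde N^Tw\|=O(\xi)$, and then
$c'=-w+\tilde N\tilde N^Tw$ gives $r'=1+O(\xi)$. Write $z_i(U)=(z_{i0},N^Tx_i)$. In the
basis $\tilde N$,
\[
z_{S_U}(x_i)=\Big(\frac{z_{i0}-(\tilde N^Tw)^T\tilde N^Tx_i}{r'},\
(N^TN)^{-1/2}N^Tx_i\Big)=z_i(U)+O(\xi\|z_i(U)\|).
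\]
Since $E(U)\le\kappa+1$, each $\|z_i(U)\|$ is at most a fixed power of $\kappa$. By
\eqref{eq:exact} and \eqref{eq:holder}, the loss of $S_U$ on the near points is at most
\[
\tau\big(\Phi(U)+\kappa^{O(1)}\sqrt\xi\,E(U)\big)
\le\tau\Phi(U^*)+\kappa^{O(1)}\sqrt\xi\,\Lambda\le\tau\Phi(U^*)+\eps\Lambda,
\]
provided $C_0$ is large enough.

Finally, $S^*$ and $S_U$ lie in the balls of radii $2$ and $3$ about the origin. For
$\|x_i\|>1/\eps$ we therefore have
\[
\dist(x_i,S_U)\le\|x_i\|+3\le(1+O(\eps))(\|x_i\|-2)\le(1+O(\eps))\dist(x_i,S^*).
\]
Adding the two contributions gives
$\LL(S_U)\le(1+O(\eps))\Lambda\le(1+O(\eps))\LL^*$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

\paragraph{The source problem.}
We use the standard passage from 3-SAT to not-all-equal constraints
\citep[see][]{schaefer1978}. Take a formula with three distinct variables per clause,
and represent truth values by $\pm1$. Introduce one global variable $f$. For each
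clause with literals $\ell_1,\ell_2,\ell_3$, introduce three new $\pm1$ variables
$w,u,u'$ and the equations
\[
\ell_1+\ell_2+w+u=0,\qquad\ell_3+f-w+u'=0.
\]
These can be solved for $w,u,u'$ exactly when $\ell_1,\ell_2,\ell_3,f$ are not all
equal. A global sign change allows us to take $f=-1$, so the system is solvable exactly
when the formula is satisfiable.

Dividing by two, write the system as $a_l^Ty=0$ for $l\le M$, with $y\in\{\pm1\}^d$.
Here $d\ge5$, and $d$ and $M$ are linear in the number of variables and clauses. By the
sparsification lemma \citep{ipz2001}, ETH excludes a running time for 3-SAT that is
subexponential in this number.

Form the dataset of Section~\ref{sec:signs}, with $n=2(d+M)+1$. Suppose the system has a
solution $y^*$. We show that if $\LL(S)\le(1+10^{-7}d^{-2})\LL^*$, then $S$ has a finite
center $c$, and $y=\operatorname{sign}(c)$ is a solution. Zero coordinates may be given
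either sign. Checking $y$ then decides satisfiability. Since $1/\sqrt\eps=O(d)$, all
three assertions follow.

\paragraph{The norm of the center.}
Consider the sphere with center $c^0=y^*/(4\sqrt d)$ and radius $\sqrt{17}/4$. It
contains all the points $\pm a_l$. The distance from $\pm e_j$ to it is at most
$2|c^0_j|/(3/4+1)$. Hence
\[
\LL^*\le\frac8{49}+\frac{(\sqrt{17}-1)^2}{16}<0.78,
\]
and $\LL(S)<0.8$. A hyperplane has loss at least $2$, so $S$ has a finite center $c$ and
radius $r$. Put $\rho=\|c\|$. Summing \eqref{eq:pair} over the pairs $\pm e_j$ gives
$\LL(S)\ge2\rho^2/(1+\rho^2)$, so $\rho<1$. Since $\|e_j-c\|+\|e_j+c\|\ge2$, the origin
and five such pairs give
\[
0.8>(r-\rho)^2+10(1-r)_+^2\ge\tfrac{10}{11}(1-\rho)^2.
\]
Thus $1/20<\rho<1$.

\paragraph{The direction of the center.}
Let $g(c)=\sum_i\|x_i-c\|$, so that $g(c)\ge n-1$. With the best radius, the loss at
center $c$ is
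\[
L(c)=n-1+n\rho^2-g(c)^2/n.
\]
Put $b=\rho/\sqrt d$ and $c^*=by^*$, so that $\|c^*\|=\rho$. Let $A=1+\rho^2<2$. For a
unit vector $a$ and $t=a^Tc$, we have $2|t|<A$, and the binomial series gives
\[
\|a-c\|+\|a+c\|=\sqrt{A-2t}+\sqrt{A+2t}
=2\sqrt A-A^{-3/2}t^2-\tfrac54A^{-7/2}t^4-R(t^2).
\]
Here $R$ is a power series with nonnegative coefficients that depend only on $A$, and
$R(0)=0$. We have $\sum_jc_j^2=db^2$ and $a_l^Tc^*=0$. Applying Jensen's inequality to
$R$, and using $\frac54\cdot2^{-7/2}>\frac1{10}$, we obtain
\[
g(c^*)-g(c)\ge\frac1{10}\Big(\sum_j(c_j^2-b^2)^2+\sum_l(a_l^Tc)^2\Big).
\]

Suppose $y$ violates equation $l$. Then $|a_l^Ty|\ge1$, so
$b\le|a_l^Tc|+\|c-by\|$. Also $\sum_j(c_j^2-b^2)^2\ge b^2\|c-by\|^2$ and $b\le1$.
Therefore
\[
g(c^*)-g(c)\ge\frac{b^2}{10}\big(\|c-by\|^2+(a_l^Tc)^2\big)\ge\frac{b^4}{20}.
\]
Since $g(c^*)+g(c)\ge n$, we conclude that
\[
\LL(S)-\LL^*\ge L(c)-L(c^*)\ge\frac{b^4}{20}\ge\frac1{20^5d^2}>\frac{\LL^*}{10^7d^2}.
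\]
This contradicts the assumption on $S$, so $y$ is a solution. \qed

\end{document}
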